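# Consistency Models Cannot Replace Stochastic Flow Maps in Tree Samplers: An Exponential Worst-Case Lower Bound at Finite Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree samplers align a generative model with a reward by branching at noisy states, and each branch needs a draw from the denoising posterior. BFMT (Ji et al., 2026) obtains a whole branch from one call to a stochastic flow map, and proposes using a consistency model when no such map is available. We show that, in the worst case, no algorithm makes this substitution efficient.

We construct priors on a ball of radius 2 in $\mathbb R^{d+1}$ and a known linear reward with inverse temperature $O(d)$. One call to a stochastic flow map samples the reward-tilted law with exponentially small error, whereas $e^{\Omega(d)}$ calls to the consistency model are necessary. The consistency model is exact and may be queried adaptively at any input and noise level. Its only imperfection is exponentially small Gaussian noise on each input. The exponent can be made arbitrarily close to that of importance resampling, which is best possible.

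The same obstruction applies to DDPM transitions from certain nodes, which are rare under the prior but are reached by a binary tree of depth $O(d^2)$. At typical nodes in dimension $D$, we prove a weaker bound of $D^c$ calls under input noise $D^{-c}$, for a small constant $c>0$.

## 1 Introduction

In molecular design and image generation, one often wants samples that a pretrained model finds plausible and that also score well under a reward. Tree samplers (Jain et al., 2025) seek them by restarting the denoising process from promising noisy states. Each restart traditionally costs many function evaluations (NFEs), which makes distilled one-step models attractive.

Two kinds of distilled model are relevant. A *stochastic flow map* draws from the posterior of the clean sample given a noisy state (Holderrieth et al., 2026; Potaptchik et al., 2026). A *consistency model* returns the endpoint of the probability-flow ODE through that state (Song et al., 2023). The Bootstrap Flow-Map Tree, BFMT (Ji et al., 2026), turns one posterior draw into a full DDPM path through its bootstrap sufficient statistic (BSS). Its guarantees assume a stochastic flow map. Its authors also propose the method for consistency models, and their text-to-image experiments use one.

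The direct substitution is biased, as we recall in Section 2. One might hope to repair it with more calls, by renoising, reweighting, taking finite differences or searching over inputs. This raises the following question.

> *Can a sampler that holds only a consistency model do, with polynomially many calls, what a stochastic flow map does in one?*

At finite input precision, the answer is no. Our prior contains a rare *hidden atom*, which carries almost all of the tilted law, and a much rarer *decoy*. A sampler can easily find states whose posterior is concentrated on the hidden atom. From these states the ODE starts toward that atom, is captured by the decoy, and ends there. The endpoint retains no trace of the detour.

> **Contributions**
>
> - **An exponential lower bound.** With an exact consistency model and exponentially small input noise, sampling a known linear tilt can require $e^{\Omega(d)}$ calls. The bound covers all adaptive algorithms (Propositions 1 and 2).
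> - **Transitions of every length.** At certain nodes, and under the same oracle, subexponentially many calls simulate a DDPM step no better than ignoring the model, up to a constant factor and an exponentially small term (Proposition 2).
> - **Sharpness and separation.** The exponent comes arbitrarily close to that of importance resampling. One call to a stochastic flow map with the same input noise solves the same instances (Proposition 3).
> - **Typical nodes.** Without any reward, posterior sampling at a typical node in dimension $D$ can require $D^c$ calls when the input noise is $D^{-c}$ (Proposition 4).

## 2 Methodology: The Decoy Construction

**Background:** Given a compactly supported prior $p$, a reward $r$ and an inverse temperature $\beta$, the target is
$$\pi^*(dx)\propto e^{\beta r(x)}\,p(dx).$$
We describe a noisy state $x_t=\alpha_tx_0+\sigma_t\epsilon$ by its level $\lambda=\alpha_t/\sigma_t\ge0$ and by $z=x_t/\sigma_t=\lambda x_0+\epsilon$. These coordinates remove the choice of schedule. We call $(\lambda,z)$ a *node*. Its posterior is
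$$p(dx\mid\lambda,z)\propto\exp\big(\lambda\langle z,x\rangle-\tfrac12\lambda^2|x|^2\big)\,p(dx).\tag{1}$$
A stochastic flow map samples (1). The mean $m(\lambda,z)$ of (1) is the denoiser, which is equivalent to the score.

The probability-flow ODE is $z'(\lambda)=m(\lambda,z(\lambda))$. It transports the law of $\lambda x_0+\epsilon$ from level to level. The exact consistency model is
$$f(\lambda_0,z_0)=\lim_{\lambda\to\infty}z(\lambda)/\lambda,\qquad z(\lambda_0)=z_0.$$
To see that this is well defined, start from $z_0=\lambda_0x_0+\epsilon$. Then $(z/\lambda)'=(\lambda m-z)/\lambda^2$ has expected norm at most $\mathbb E|\epsilon|/\lambda^2$, which is integrable at infinity. So the limit exists for almost every $z_0$, and it has law $p$ for this random start.

With $Y=\lambda z$ and $\Delta=\lambda'^2-\lambda^2$, a BSS step from level $\lambda$ to level $\lambda'$ reads
$$Y'=Y+\Delta\,x_0+\sqrt\Delta\,\epsilon,\qquad x_0\sim p(\cdot\mid\lambda,z),\tag{2}$$
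where $\epsilon$ is fresh standard Gaussian noise. This is the DDPM transition.

Replacing $x_0$ by $f(\lambda,z)$ is already biased for $p=\mathcal N(0,1)$. There $f=z/\sqrt{1+\lambda^2}$, and the variance of $Y'$ is too large by $2\Delta\lambda(\sqrt{1+\lambda^2}-\lambda)$. To cover possible repairs, we allow arbitrary use of the model.

> **Definition (Consistency Oracle of Precision $\eta$).** A call at any node $(\lambda,z)$ returns $f(\lambda,z+\eta\xi)$, where $\xi$ is a fresh, unobserved standard Gaussian vector. An *$N$-call algorithm* is a randomized procedure that makes at most $N$ adaptive calls. Its computation and its access to the reward are unlimited.

The noise models finite input precision. Outputs are exact, and inputs may have any norm.

**Proposed Approach:** Fix $\gamma\in(0,1)$ and set
$$\kappa=\gamma/12000,\qquad a=\kappa^2/32.$$
Throughout, $K$ is sufficiently large in terms of $\gamma$, and
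$$2\le d\le32K,\qquad 0<\eta\le1/K.$$
We work in $\mathbb R\times\mathbb R^d$ and write $z=(u,w)$. Let $\mathsf U$ be the uniform law on the unit sphere of $\mathbb R^d$. The decoy is $\mathbf e=(1,0)$. For a unit vector $\theta$, the hidden atom is $x_\theta=(a,\theta)$. Define
$$\nu_\circ=\delta_{(0,0)}+\delta_0\otimes\mathsf U+e^{-2K/a}\,\delta_{\mathbf e},\qquad \nu_\theta=\nu_\circ+e^{-K}\,\delta_{x_\theta}.$$
The priors $p_\circ$ and $p_\theta$ are these measures divided by their total masses, which lie in $[2,3]$. The algorithm knows everything except $\theta$.

The reward is the first coordinate, $r(x)=\langle\mathbf e,x\rangle$, and $\beta=3K/(2a)$. Tilting gives the four components of $\nu_\theta$ the masses $1$, $1$, $e^{-K/(2a)}$ and $e^{K/2}$. Hence
$$\pi^*_\theta(\{x_\theta\})\ge1-3e^{-K/2},\qquad \frac{d\pi^*_\theta}{dp_\theta}(x_\theta)\le3e^K.\tag{3}$$

At a node, the four components have unnormalized posterior weights
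$$W_0=1,\qquad W_{\rm sph}=e^{-\lambda^2/2}\int e^{\lambda\langle w,\omega\rangle}\,\mathsf U(d\omega),\qquad W_{\mathbf e}=e^{-2K/a+\lambda u-\lambda^2/2},$$
$$W_\theta=\exp\big(-K+\lambda au+\lambda\langle w,\theta\rangle-\tfrac12\lambda^2(1+a^2)\big).$$
Let $h_\theta=W_\theta/(W_0+W_{\rm sph}+W_{\mathbf e}+W_\theta)$ be the posterior probability of the hidden atom. Call a node *hard* if
$$\lambda^2\le K/100,\qquad\lambda|w|\le K/100,\qquad1.4K\le\lambda au\le1.6K.$$
For example, $(1,\beta\mathbf e)$ is hard. At a hard node $W_\theta\ge e^{0.38K}$, and the other three weights are each at most $e^{0.01K}$. Thus, for every $\theta$,
$$h_\theta\ge1-e^{-K/3}\quad\text{at every hard node}.\tag{4}$$

The posterior therefore reveals $\theta$ at once. The consistency model does not even reveal that the hidden atom exists.

> **Proposition 1 (The Hidden Atom Is Undetectable).** Let
> $$\ell=e^{-d/32}+\eta^{-1}e^{-(1-\gamma)K}.$$
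> If an $N$-call algorithm has output law $\hat q_\theta$ under $p_\theta$ and $\hat q_\circ$ under $p_\circ$, then
> $$\mathbb E_{\theta\sim\mathsf U}\,D_{TV}(\hat q_\theta,\hat q_\circ)\le N\ell.$$

The proof, in Appendix A, splits the nodes along a cone around $\mathbf e$. Inside the cone, both ODEs end at the decoy. Outside it, the origin and the sphere keep $h_\theta$ exponentially small along the whole trajectory, for most $\theta$.

The remaining difficulty is that the ODE can amplify a small perturbation enormously. We avoid this by comparing trajectories backward from a common endpoint, since the backward flow is nonexpansive. The hidden atom then acts as a tiny change of input, which the input noise conceals.

## 3 Results

**Alignment and Transition Results.** Proposition 1 obstructs both the goal of a tree sampler and its basic step.

> **Proposition 2 (Lower Bounds for Consistency Models).** Fix a hard node and an $N$-call algorithm. The following hold on average over $\theta\sim\mathsf U$, so each holds for some $\theta$.
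>
> 1. The output lies within distance $1/2$ of $x_\theta$ with probability at most $(N+1)\ell$.
> 2. The TV error of the output is at least $1-(N+1)\ell-e^{-K/3}$, whether the target is $\pi^*_\theta$ or the posterior at the node.
> 3. For every $\Delta>0$, the TV error in simulating the transition (2) from the node is at least $\frac13\min\{1,\sqrt\Delta\}-N\ell-e^{-K/3}$.

For comparison with part 3, dropping the term $\Delta x_0$ from (2) uses no calls and has error at most $\min\{1,\sqrt\Delta\}$.

Two parameter choices are of particular interest.

- *Sharp exponent.* Take $d=32K$ and $\eta=e^{-\gamma K}$, so that $\beta=O_\gamma(d)$. With $N\le e^{(1-3\gamma)K}$ calls, where $\gamma<1/3$, the error in part 2 tends to 1.
- *Arbitrarily fine precision.* Given any $0<\eta\le e^{-d}$, take $\gamma=1/2$ and $K=d+2\log(1/\eta)$. Then $\ell\le2e^{-d/32}$. So $e^{\Omega(d)}$ calls are necessary at $\beta=O(\log(1/\eta))$.

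Proposition 4.3 of Ji et al. (2026) states an error $O(\beta T^2M^{-1/4})$ after $M$ rollouts at depth $T$. The constant in its proof is exponential in $\beta$. Our first parameter choice shows that, under the consistency oracle, no sampler of polynomial depth with polynomially many calls per rollout has error $\mathrm{poly}(\beta,T,d)\,M^{-c}$ for a fixed $c>0$. This holds even for a known linear reward.

**Sharpness and the Impact of a Stochastic Flow Map.** The next result gives a matching upper bound and shows that the instances are easy under other oracles.

> **Proposition 3 (Upper Bounds).**
>
> 1. For every compactly supported prior and every reward bounded on its support, importance resampling with $N$ consistency calls has TV error at most $\mathbb E_{\pi^*}\min\{1,N^{-1}d\pi^*/dp\}$. For $p_\theta$, this is at most $3e^K/N+3e^{-K/2}$.
> 2. One call to a stochastic flow map with input noise $\eta$ samples $\pi^*_\theta$ with TV error at most $2e^{-K/3}$. One such call to the denoiser locates $x_\theta$ to within $4e^{-K/3}$, with probability at least $1-e^{-K}$.
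> 3. With the same stochastic flow map, a binary tree of depth at most $\lceil16\beta^2\rceil$, grown from the root by BSS steps, reaches a hard node and returns $x_\theta$ with probability $1-O(1/K)$. It selects children by the first coordinate of their noisy states.

For the first parameter choice, the number of consistency calls needed thus lies between $e^{(1-3\gamma)K}$ and $O(e^K)$. Free choice of inputs and noise levels gains almost nothing in the exponent over drawing independent samples.

**Results at Typical Nodes.** Hard nodes are rare under the prior. In a product of many copies of the construction, however, a typical node is hard in at least one block.

> **Proposition 4 (Typical Nodes).** There are an absolute constant $c>0$ and a sequence of dimensions $D\to\infty$, each with a level $\lambda_*$ and a family of compactly supported priors on $\mathbb R^D$, with the following property. An algorithm receives $Z=\lambda_*X+\epsilon$, where $X$ is drawn from the prior. It makes at most $D^c$ calls of precision $\eta=D^{-c}$ and outputs $\hat X$. Then, for some prior in the family, the laws of $(Z,\hat X)$ and $(Z,X)$ are at TV distance $1-o(1)$.

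**Scope.** These are worst-case results with large constants, and they do not contradict the experiments of Ji et al. The proof uses an atom in the prior and a positive $\eta$. We claim nothing for noiseless real inputs or exact Jacobian access. Two-time flow maps, including the categorical ones in BFMT's molecular experiments, are not covered, because their derivative in the end time reveals the denoiser.

### Related Work

**Distilled Models for Search.** Holderrieth et al. (2025; 2026) developed the sufficient-statistic form of the DDPM step. Their Weighted Diamond Maps make a deterministic map stochastic by renoising, with weights that involve the score. They suggest approximating that score by the endpoint map, and leave open a theoretical comparison with posterior maps. Propositions 1 and 3 show that the endpoint map cannot efficiently supply the score in the worst case. Kim et al. (2024) noted that two-time maps retain access to the score. Sabour et al. (2025) and Spagnoletti et al. (2026) analyze errors of particular multistep consistency samplers. Our bound concerns all algorithms.

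**Lower Bounds for Alignment and Sampling.** When only independent prior samples are available, the cost of tilting is governed by the density ratio (Chatterjee and Diaconis, 2018; Block and Polyanskiy, 2023). We reach nearly the same exponent against a much stronger oracle.

With a score oracle, linear tilts of bounded priors can be sampled in polynomial time in Wasserstein distance (Moitra et al., 2026a). They also serve as the basic primitive for low-dimensional convex rewards (Moitra et al., 2026b). The hardness results of Gupta et al. (2024) and Moitra et al. (2026a) use nonlinear rewards and complexity assumptions. Ours is information-theoretic, and shows that distillation to a consistency model can lose the linear primitive itself. Xun and Price (2026) prove a polynomial query lower bound for unconditional sampling from inexact scores, a task that a consistency model solves in one call.

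Hiding a mode in a random direction is a standard device; see Ge et al. (2018). Controlling heat-flow transport through Hessian bounds goes back to Kim and Milman (2012). What we add is the decoy, which conceals the mode at every noise level, and the comparison of output laws through backward trajectories.

### Conclusion

One call to a stochastic flow map yields a whole DDPM path. With a consistency model at finite precision, one transition of that path can cost exponentially many calls, and a linear tilt can cost nearly as much as importance resampling. Guarantees for consistency-based tree samplers therefore need further assumptions on the prior or access to more than the ODE endpoint.

# Appendix: Theoretical Derivations

We use three standard estimates. For a unit vector $v\in\mathbb R^d$,
$$\mathsf U\{\langle\theta,v\rangle>\tfrac14\}\le e^{-d/32},\qquad\mathsf U\{\langle\theta,v\rangle\ge\tfrac12\}\ge3^{-d}.\tag{5}$$
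The first is the cap bound $\mathsf U\{\langle\theta,v\rangle\ge t\}\le e^{-dt^2/2}$ (Ball, 1997, Lemma 2.2). The second holds because these caps are balls of radius 1 on the sphere, which has a 1-net of at most $3^d$ points. Finally, since $\eta\le1/K$ and $d\le32K$, Gaussian concentration gives
$$\Pr(\eta|\xi|>1)\le e^{-K}.\tag{6}$$

## A Proof of Proposition 1

Subscripts $\circ$ and $\theta$ indicate the prior. For $j=1,2,3$, define the cone
$$\Gamma_j=\big\{(\lambda,z):\ au\ge j\kappa(\sqrt K+\lambda+|w|)\big\}.$$

**Step 1: On $\Gamma_1$, both consistency models return the decoy.**

Take either prior and a trajectory starting at $(\lambda_0,z_0)\in\Gamma_1$. Let $\rho$ be the posterior mass off $\mathbf e$ along it. Every support point other than $\mathbf e$ has first coordinate in $[0,a]$ and remaining part of norm at most 1. Hence
$$u'\ge1-\rho\ge0,\qquad|w'|\le\rho\le1.$$
In particular $u>0$ throughout. These other points have total unnormalized prior mass at most 3, so
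$$\rho\le\frac{3e^{\lambda(au+|w|)}}{W_{\mathbf e}}=3e^{2K/a-\lambda G},\qquad G:=(1-a)u-|w|-\lambda/2.\tag{7}$$

Put $B=au(\lambda_0)$ and $\lambda_1=\max\{\lambda_0,4K/B\}$. Each of $\sqrt K$, $\lambda_0$ and $|w(\lambda_0)|$ is at most $B/\kappa$. Therefore $\lambda_1\le4B/\kappa^2$ and $|w(\lambda_1)|\le5B/\kappa^2$. Since $a=\kappa^2/32$,
$$G(\lambda_1)\ge\frac Ba-B-\frac{7B}{\kappa^2}\ge\frac Ba-\frac{8B}{\kappa^2}=\frac{3B}{4a},\qquad\text{so}\qquad\lambda_1G(\lambda_1)\ge\frac{3K}a.$$

Wherever $\lambda G>2.5K/a$, we have $G>0$, and (7) gives $\rho\le1/8$. At almost every such level,
$$G'\ge\tfrac78(1-a)-\tfrac18-\tfrac12\ge\tfrac18.$$
So $\lambda G$ increases from $\lambda_1$ onward and tends to infinity. By (7), $\rho\to0$. Then $z'\to\mathbf e$, and hence $z/\lambda\to\mathbf e$.

**Step 2: Outside $\Gamma_3$, the hidden atom has negligible weight.**

For a starting node $(\lambda_0,z_0)$ with $z_0=(u_0,w_0)$, let $z(\cdot)$ be the trajectory **under $p_\circ$**. It does not depend on $\theta$. Define
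$$I_\theta(z_0)=\int_{\lambda_0}^\infty(1+\lambda^3)\,h_\theta(\lambda,z(\lambda))\,d\lambda,\qquad\mathcal G=\{\theta:\langle\theta,w_0\rangle\le|w_0|/4\}.$$
By (5), $\mathsf U(\mathcal G^c)\le e^{-d/32}$. We claim that, for a constant $C_\gamma$ depending only on $\gamma$,
$$(\lambda_0,z_0)\notin\Gamma_3\quad\Longrightarrow\quad\mathbb E_\theta\big[I_\theta(z_0)\mathbf 1_{\mathcal G}\big]\le C_\gamma\,e^{-(1-\gamma/2)K}.\tag{8}$$

By rotational symmetry, the last $d$ coordinates of $m_\circ$ form a nonnegative multiple of $w$. So $w$ keeps its direction and $|w|$ is nondecreasing. If $w_0=0$, then $w$ stays zero. Also $u'\le1$ and $a\le3\kappa$, so the trajectory never enters $\Gamma_3$. With $S=\lambda^2+\lambda|w|$, this gives
$$\lambda au\le3\kappa(\lambda\sqrt K+S)\le5\kappa(K+S)$$
at every level. We now bound $h_\theta$ in two ways.

First, $h_\theta\le W_\theta/W_{\rm sph}$ and $\mathbb E_\theta W_\theta\le e^{-K+\lambda au}\,W_{\rm sph}$. Therefore
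$$\mathbb E_\theta h_\theta\le e^{-K+5\kappa(K+S)}.\tag{9}$$

Second, (5) gives $W_{\rm sph}\ge3^{-d}e^{\lambda|w|/2-\lambda^2/2}$. Hence
$$W_0+W_{\rm sph}\ge W_{\rm sph}^{3/4}\ge\exp\big(-d+\tfrac38\lambda|w|-\tfrac38\lambda^2\big).$$
For $\theta\in\mathcal G$ we have $W_\theta\le\exp\big(-K+5\kappa(K+S)+\frac14\lambda|w|-\frac12\lambda^2\big)$. Dividing, and using $d\le32K$ and $5\kappa\le1/16$,
$$h_\theta\mathbf 1_{\mathcal G}\le e^{d-K+5\kappa(K+S)-S/8}\le e^{32K-S/16}.\tag{10}$$

Both (9) and (10) bound $\mathbb E_\theta[h_\theta\mathbf 1_{\mathcal G}]$. Their geometric mean with weights $1-160\kappa$ and $160\kappa$ gives
$$\mathbb E_\theta[h_\theta\mathbf 1_{\mathcal G}]\le e^{-K+5285\kappa K-5\kappa S}\le e^{-(1-\gamma/2)K}\,e^{-5\kappa\lambda^2}.$$
Integrating against $1+\lambda^3$ proves (8).

**Step 3: Negligible weight implies nearly equal output laws.**

Fix $\theta$ and a query $(\lambda_0,\bar z)$. Let $Z=\bar z+\eta\xi$, and let $\mathrm{tv}_\theta$ be the TV distance between the laws of $f_\circ(\lambda_0,Z)$ and $f_\theta(\lambda_0,Z)$. We claim that
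$$\mathrm{tv}_\theta\le\mathbb E_\xi\min\big\{1,\ (4|\xi|+50)\,I_\theta(Z)/\eta\big\}.\tag{11}$$

*Posterior identities.* Let $\tau(\lambda,z)$ be the trace of the posterior covariance. Both priors lie in the ball of radius 2, so $\tau\le4$. Differentiating (1) gives
$$\nabla_zm=\lambda\,\mathrm{Cov}(x\mid\lambda,z)\succeq0,\qquad|\nabla_z\tau|=\lambda\,\big|\mathbb E[(x-m)|x-m|^2\mid\lambda,z]\big|\le16\lambda.$$
The posterior under $p_\theta$ mixes the posterior under $p_\circ$ with $\delta_{x_\theta}$, giving the latter weight $h_\theta$. Using $\tau=\mathbb E[|x|^2\mid\lambda,z]-|m|^2$, we obtain
$$|m_\theta-m_\circ|\le4h_\theta,\qquad|\tau_\theta-\tau_\circ|\le20h_\theta.$$

*Backward comparison.* Fix a finite $\Lambda>\lambda_0$. Let $F_\circ,F_\theta$ be the flows from level $\lambda_0$ to level $\Lambda$. They are smooth diffeomorphisms, with Jacobian determinants $J_\circ,J_\theta$. Put $\Psi=F_\theta^{-1}\circ F_\circ$.

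Let $z(\cdot)$ be the $p_\circ$-trajectory from a point $y$, and let $\tilde z(\cdot)$ be the $p_\theta$-trajectory from $\Psi y$. Write $\zeta=\tilde z-z$, $h(\lambda)=h_\theta(\lambda,z(\lambda))$ and $I=I_\theta(y)$. Then $\zeta(\Lambda)=0$, and
$$\langle\zeta,\zeta'\rangle=\langle\zeta,m_\theta(\tilde z)-m_\theta(z)\rangle+\langle\zeta,m_\theta(z)-m_\circ(z)\rangle\ge-4h|\zeta|,$$
because $\nabla_zm_\theta\succeq0$ makes the first term nonnegative. So $|\zeta|'\ge-4h$ almost everywhere, and
$$|\zeta(\lambda)|\le4\int_\lambda^\Lambda h,\qquad|\Psi y-y|\le4I.$$
Since $\operatorname{div}m=\lambda\tau$, Liouville's formula and Fubini's theorem give
$$\log\frac{J_\theta(\Psi y)}{J_\circ(y)}\le\int_{\lambda_0}^\Lambda\lambda\big(16\lambda|\zeta|+20h\big)\,d\lambda\le\int_{\lambda_0}^\Lambda\big(\tfrac{64}3\lambda^3+20\lambda\big)h\,d\lambda\le42I.$$

*Comparison of densities.* Let $\varphi$ be the density of $Z$. At the point $F_\circ(y)$, the variable $F_\circ(Z)$ has density $\varphi(y)/J_\circ(y)$, and $F_\theta(Z)$ has density $\varphi(\Psi y)/J_\theta(\Psi y)$. At $y=Z$, the logarithm $L$ of the first density divided by the second satisfies
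$$L\le4|\xi|I/\eta+8I^2/\eta^2+42I.$$
The TV distance between the two variables is $\mathbb E(1-e^{-L})_+\le\mathbb E\min\{1,L_+\}$. If $I\le\eta$, then $L\le(4|\xi|+50)I/\eta$. If $I>\eta$, the minimum in (11) equals 1. So the right side of (11) bounds the TV distance between $F_\circ(Z)/\Lambda$ and $F_\theta(Z)/\Lambda$ for every $\Lambda$.

As $\Lambda\to\infty$, these variables converge almost surely to the two oracle answers. TV distance is lower semicontinuous under weak convergence, which proves (11).

**Step 4: One call.**

Suppose $|Z-\bar z|\le1$. Moving from $\bar z$ to $Z$ changes $au-2\kappa(\sqrt K+\lambda_0+|w|)$ by at most $a+2\kappa\le\kappa\sqrt K$. Hence a query in $\Gamma_2$ is perturbed to a node in $\Gamma_1$, and a query outside $\Gamma_2$ is perturbed to a node outside $\Gamma_3$.

For a query in $\Gamma_2$, Step 1 and (6) give $\mathrm{tv}_\theta\le e^{-K}\le\ell$. For any other query, (6), (8) and (11) give
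$$\mathbb E_\theta\,\mathrm{tv}_\theta\le e^{-K}+e^{-d/32}+\big(4\sqrt{d+1}+50\big)\,C_\gamma\,\eta^{-1}e^{-(1-\gamma/2)K}\le\ell$$
for large $K$. Thus $\mathbb E_\theta\,\mathrm{tv}_\theta\le\ell$ for every fixed query.

**Step 5: Adaptive calls.**

Run the algorithm under $p_\circ$ and $p_\theta$ with the same internal randomness. Couple the answers maximally as long as the histories agree. The probability that the runs ever differ is at most
$$\sum_{k=1}^N\mathbb E_\circ\big[\mathrm{tv}_\theta(k\text{th query})\big].$$
The law of the run under $p_\circ$ does not depend on $\theta$. Averaging over $\theta$ and applying Step 4 gives $N\ell$. ∎

## B Proof of Proposition 2

**Step 1: Locating the atom.** Under $p_\circ$, the output is independent of $\theta$. If it lies within $1/2$ of $x_\theta$, its last $d$ coordinates form a nonzero vector at angle at most $\pi/6$ to $\theta$. By (5), this has probability at most $e^{-d/32}\le\ell$. Proposition 1 adds at most $N\ell$, which proves part 1. Part 2 follows from (3) and (4).

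**Step 2: Transitions.** Consider the event $\langle Y'-Y,(0,\theta)\rangle>0$, and let $\Phi$ be the standard normal distribution function. By (2) and (4), the true transition gives this event probability at least
$$\Phi(\sqrt\Delta)-e^{-K/3}\ge\tfrac12+\tfrac13\min\{1,\sqrt\Delta\}-e^{-K/3}.$$
For an output independent of $\theta$, the symmetry $\theta\mapsto-\theta$ bounds its average probability by $1/2$. Proposition 1 adds at most $N\ell$, which proves part 3. ∎

## C Proof of Proposition 3

**Step 1: Importance resampling.** This argument is standard. A call at level 0 with $z\sim\mathcal N(0,(1-\eta^2)I)$ returns an exact prior sample. Draw $N$ such samples $X_i$ and select one with probability proportional to $e^{\beta r(X_i)}$. Put $g=d\pi^*/dp$. By symmetry and Jensen's inequality, the output has $p$-density
$$\mathbb E\,\frac{Ng(x)}{g(x)+\sum_{i=2}^Ng(X_i)}\ge\frac{Ng(x)}{g(x)+N-1}\ge g(x)\Big(1-\frac{g(x)}N\Big)_+.$$
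Integrating the deficit gives the general bound, and (3) gives the special case.

**Step 2: One call.** Query $(1,\beta\mathbf e)$. By (6), the perturbed node is hard with probability at least $1-e^{-K}$. Both claims of part 2 follow from (3) and (4).

**Step 3: A binary tree.** Let $T=\lceil16\beta^2\rceil$ and $\Delta=1/T$. Start at the root, where $\lambda=0$ and $Y=0$. At each step, draw two children by (2) and keep the one whose $Y$ has the larger first coordinate. Stop when that coordinate first reaches $\beta$, and return one flow-map sample from the final node. The procedure fails if this takes more than $T$ steps. For the analysis, continue the path for all $T$ steps. We use only that each draw $x_0$ lies in the support.

The first coordinate of $x_0$ lies in $[0,1]$. So each step increases the first coordinate of $Y$ by at least $\sqrt\Delta$ times the maximum of two independent standard Gaussians. These lower bounds sum to a variable with mean $\sqrt{T/\pi}\ge2\beta$ and variance at most 1. The threshold is therefore reached with probability at least $1-\beta^{-2}$. No increment exceeds 2, except with probability $2Te^{-T/2}$.

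The selection is independent of the fresh noise in the other $d$ coordinates. Those coordinates are thus a drift of norm at most 1 plus a martingale with second moment at most $d\le32K$. By Doob's inequality, their norm stays below $1+K/200$ with probability $1-O(1/K)$.

On these events, the final node satisfies $\lambda\le1$, $\beta\le\lambda u\le\beta+2$ and $\lambda|w|\le1+K/200$. It is hard, and it remains hard after an input perturbation of norm at most 1. Now apply (4) and (6). ∎

## D Proof of Proposition 4

**Step 1: Some block is hard.** Take $K$ an integer, $\gamma=1/10$, $d=32K$ and $\lambda_*=\sqrt K/1200$. At this level, a node is hard exactly when
$$|w|\le12\sqrt K\qquad\text{and}\qquad1680\sqrt K/a\le u\le1920\sqrt K/a.$$
Under $p_\theta$, the clean sample is the origin with probability at least $1/3$, and then $z$ is standard Gaussian. The condition on $w$ holds with probability at least $3/4$ by Markov's inequality. So a node is hard with probability at least $e^{-CK}$, for an absolute constant $C>0$.

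Let $n=\lceil e^{(C+1)K}\rceil$ and $D=n(d+1)$. The family consists of the products $p_{\theta_1}\otimes\dots\otimes p_{\theta_n}$. Under each of them, some block of $Z$ is hard with probability $1-o(1)$. Let $J$ be the first such block. By (4), $X_J=x_{\theta_J}$ with probability $1-o(1)$.

**Step 2: The algorithm fails in that block.** Draw the $\theta_j$ independently from $\mathsf U$. Condition on $Z$, assuming $J$ exists, and on all $\theta_j$ with $j\ne J$. The likelihood of $\theta_J$ is proportional to $W_0+W_{\rm sph}+W_{\mathbf e}+W_{\theta_J}$, evaluated at block $J$. This varies with $\theta_J$ by a factor of at most $e^{2\lambda_*|w_J|}\le e^{K/50}$. So the conditional law of $\theta_J$ has density at most $e^{K/50}$ with respect to $\mathsf U$.

For a product prior, the ODE and the input noise act separately on each block. The other blocks can therefore be simulated, and the algorithm becomes an $N$-call algorithm for $p_{\theta_J}$.

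Set $c=1/(4C+8)$, so that $K\le D^c\le e^{K/4}$ for large $K$. Then $N\le e^{K/4}$, $\eta\le1/K$ and $\ell\le2e^{-0.65K}$. Part 1 of Proposition 2 gives
$$\Pr\big(|\hat X_J-x_{\theta_J}|\le\tfrac12\big)\le e^{K/50}(N+1)\ell\le4e^{-0.38K}.$$
The corresponding event for $(Z,X)$ has probability $1-o(1)$ by Step 1. Hence the TV distance, averaged over the family, tends to 1. ∎
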